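# Maximizing Influence with Unequal Competing Products: Guarantees for a Follower That Keeps Pace

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A follower chooses $k$ early adopters for its product, knowing those of a rival. Carnes, Nagarajan, Wild and van Zuylen gave a $(1-1/e-\varepsilon)$-approximation when the two products spread identically. We let each product have its own finitely supported delay distribution on every edge, independently across edges. The same ratio holds whenever the follower's delays are stochastically no larger. More generally, we obtain ratio $\zeta(1-1/e-\varepsilon)$, where the *pace* $\zeta$ depends on the delay distributions but not on the size or shape of the network. This covers instances whose objective is not submodular, and the dependence on $\zeta$ is optimal within a factor $e$. For networks built from deterministic edges shared by both products and edges with one fixed pair of distributions, we determine exactly which pairs admit ratio $1-1/e-\varepsilon$, which admit a constant ratio, and which are inapproximable within $n^{1-\varepsilon}$. The negative results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

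**Keywords:** Approximation Algorithms, Competitive Diffusion, Stochastic Orders, Viral Marketing

## 1. INTRODUCTION

Two products that compete for the same consumers rarely travel through a social network in the same way. One may be recommended more often, while the other is bought sooner after a recommendation. A company entering such a market would like to know whether good early adopters can still be found efficiently.

For a single product, Kempe, Kleinberg and Tardos [8] showed that the expected number of adopters is submodular and obtained ratio $1-1/e-\varepsilon$. Carnes et al. [4, Theorems 1 and 2] proved this guarantee for a follower in two competitive models, the distance-based model and the wave propagation model. Bharathi, Kempe and Salek [1] proved it in a related model. Later work reduced the running time, both for one product [2, 14, 20] and for the follower [10]. In [1, 4, 10] the products share their transmission probabilities and speeds. Carnes et al. suggested in closing that their results should extend to unequal probabilities or speeds.

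The obstacle is blocking. One early adopter can cut off the rival's quickest route to a consumer, whom a second early adopter then wins. The two are worth more together than separately, so submodularity fails. The guarantees we know of for unequal products either hold in special submodular cases [3, 5, 16] or contain a factor that depends on the instance [11, 15].

In this paper we remove the assumption of identical products from the theorems of [4]. We identify a condition on individual edges under which blocking is worth only a constant factor, however large the network. This preserves the ratio of [4] for a follower that is at least as persuasive and as fast as its rival. It also gives a constant ratio to a follower that is sometimes slower but faster on average, in a sense made precise below. The improvement lies in the range of the guarantee. The constant $1-1/e$ is already optimal in the models of [4], and we do not try to optimize the running time.

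Section 2 collects earlier results and summarizes ours. Section 3 defines the model. Section 4 gives the algorithm, Section 5 shows how far such guarantees can go, and Section 6 lists open questions.

## 2. BACKGROUND

We call a ratio *hard* if no randomized polynomial-time algorithm attains it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Expected influence can be estimated by simulation, so an NP-hard gap between optimal values proves hardness.

**Coverage problems:** Given a list of sets, greedy hill climbing finds $k$ points that meet at least $1-1/e$ times as many sets as any $k$ points do [13]. Feige [6] showed that for every $\varepsilon>0$ it is NP-hard to distinguish set systems in which some $k$ sets cover the universe from those in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction of it. Borgs et al. [2] introduced the reduction of influence maximization to coverage by searching backwards from random consumers.

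**Comparing random delays:** We use the following form of Strassen's theorem [17]. If $X$ and $Y$ are finitely supported real random variables and $\mathbb E\min(X,t)\le \mathbb E\min(Y,t)$ for all $t$, then they have a coupling with $\mathbb E[X\mid Y]\le Y$. Van den Berg and Kesten [18] used this order to compare first-passage times. Our notion of pace is modeled on Lindley's waiting-time recursion [9], and Lemma 1(b) is Kingman's exponential bound for that recursion [12].

**Influence with unequal products:** Budak, Agrawal and El Abbadi [3] studied a campaign that limits a rumor. With campaign-specific probabilities their objective is not submodular in general, but it is when the limiting campaign succeeds on every edge. For that case Simpson, Srinivasan and Thomo [16] characterized the saved nodes by unobstructed paths and sampled them with a forward and a backward search. Our safe walks extend their paths, and the case $\zeta=1$ of Theorem 1 combines their idea with a monotone coupling. Chen and Zhang [5] characterized submodularity in a different model, with adoption parameters at the nodes.

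Lu, Chen and Lakshmanan [11] proposed placing a non-submodular objective between two submodular ones. Simpson, Hashemi and Lakshmanan [15] applied this to unequal speeds and obtained a data-dependent ratio. Their upper bound speeds up the slower campaign on edges used by its rival, and the free steps of Section 4.2 are in that spirit. Our main new ingredient is Lemma 4, which bounds the resulting gap on every network.

**Our results:** Theorem 1 gives ratio $\zeta(1-1/e-\varepsilon)$ on any directed or undirected network of pace $\zeta$. Theorem 3 shows that this is within a factor $e$ of the best possible. Theorem 2 treats networks built from shared deterministic edges and edges with one fixed pair of delay distributions, and sorts all such pairs into four classes of approximability. In particular, it decides when the extension suggested in [4] holds for these networks.

## 3. MODELING THE DIFFUSION OF TWO UNEQUAL PRODUCTS

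The network has node set $V$, with $n\ge2$ nodes and $m$ arcs. An undirected edge is a pair of opposite arcs. Each arc $a$ has a *type*, which consists of the distributions of two delays $T^A_a$ and $T^B_a$. Each delay takes finitely many values in $\{1,2,\dots\}\cup\{\infty\}$, with rational probabilities. An infinite delay is a failed recommendation. Different arcs are independent.

The rival $B$ has initial adopters $I_B$, and the follower $A$ chooses $I_A\subseteq V\setminus I_B$. To break ties, each node $s$ has a *start time* $o(s)\in\{0,\frac1n,\dots,\frac{n-1}n\}$ and a ranking of its incoming arcs. These are independent of the delays.

An initial adopter $s$ adopts at time $o(s)$. A node that adopts product $i$ at time $t$ sends an offer of $i$ along each outgoing arc $a$, and this offer arrives at time $t+T^i_a$. Every node that is not an initial adopter permanently accepts its *best* offer. This is the earliest one, with ties decided by the node's ranking.

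Let $f(I_A)$ be the expected number of nodes that adopt $A$. We seek
$$\mathrm{OPT}=\max\{f(I_A): I_A\subseteq V\setminus I_B,\ |I_A|=k\}.\tag{1}$$
Start times serve only to break ties. We may therefore allow rational delays and rescale them to integers.

### 3.1 Two rules for ties

Under the *distance-based rule*, $o$ is a uniformly random bijection and the rankings are arbitrary. Under the *wave rule*, $o\equiv0$ and the rankings are independent and uniform. All our results hold for both rules.

The models of [4] arise when both delays on each edge $uv$ equal the length of the edge with probability $p_{uv}$ and are infinite otherwise. Only the direction leaving the earlier adopter matters, so it makes no difference whether the two directions share a coin. Under the first rule, a node takes the product of a uniformly random closest initial adopter. Under the second, it copies a uniformly random neighbor among those whose offers arrive first. These are formulas (7) and (9) of [4].

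### 3.2 The follower's pace

The process reads at most one of $T^A_a$ and $T^B_a$, and which one it reads is decided before either is read. Hence we may couple the two delays of each arc as we wish without changing $f$.

A network has *pace* $\zeta$ if there are such couplings, and an independent random variable $Z\ge0$ with $\Pr[Z=0]=\zeta$, for which
$$\Pr[\,Z+T^A_a-b\le x\mid T^B_a=b\,]\ \ge\ (1-\eta)\Pr[Z\le x]\tag{2}$$
holds with $\eta=0$. Here $a$ ranges over all arcs, $b$ over the finite values of $T^B_a$, and $x$ over the nonnegative reals. We need $\eta>0$ only for one boundary case.

One may think of $Z$ as the follower's backlog. Condition (2) says that crossing an arc does not make the backlog stochastically worse. It is preserved when time and $Z$ are rescaled together. It holds for every $Z$ on an arc whose two delays are equal.

**LEMMA 1.**

*(a) If $\Pr[T^A_a\le t]\ge\Pr[T^B_a\le t]$ for all $a$ and $t$, the network has pace 1.*

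*(b) If $0<\rho<1$ and the couplings satisfy $\mathbb E[\rho^{\,b-T^A_a}\mid T^B_a=b]\le1$ for all $a$ and finite $b$, the network has pace $1-\rho$.*

*(c) Let $K\ge1$. Suppose that, given any finite value $T^B_a=b$, the difference $T^A_a-b$ lies in $[-K,K]$ and has mean at most 0. Then (2) holds with $\eta\le\frac1{4n}$ and $\Pr[Z=0]=\Omega((K^3n)^{-1/2})$.*

PROOF. We use integer-valued $Z$, so it suffices to check integers $x\ge0$. Condition on $T^B_a=b$ and write $\xi=T^A_a-b$.

(a) Take the quantile coupling, in which $\xi\le0$, and $Z=0$.

(b) Let $\Pr[Z\ge j]=\rho^j$. Then $\Pr[Z+\xi\ge x+1]\le\mathbb E\rho^{\,x+1-\xi}\le\rho^{\,x+1}$.

(c) Put $\Lambda=\lceil\pi\sqrt{K^3n}\rceil$, $\omega=\pi/(2\Lambda)$ and $\psi(y)=\sin(\omega\min(y+1,\Lambda))$ for real $y\ge-K$. This function is nondecreasing and continuously differentiable, and it is nonpositive for $y\le-1$. Let $\Pr[Z\le x]=\psi(x)$ for integers $x\ge0$.

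On $[x-K,x+K]$ we have $\psi''\ge-\omega^2\psi(x+K)$ almost everywhere. Concavity on $[-1,\infty)$ and $\psi(-1)=0$ give $\psi(x+K)\le(K+1)\psi(x)$. By Taylor's theorem and $\mathbb E\xi\le0$,
$$\Pr[Z+\xi\le x]\ge\mathbb E\psi(x-\xi)\ge\bigl(1-\tfrac12K^2(K+1)\omega^2\bigr)\psi(x)\ge\bigl(1-\tfrac1{4n}\bigr)\psi(x).$$
Finally, $\Pr[Z=0]=\sin\omega$. □

For example, suppose the rival always takes 2 steps, while the follower takes 1 step with probability 0.9 and 3 steps otherwise. Part (b) applies with $\rho=1/9$, so every network of such edges has pace $8/9$.

## 4. AN APPROXIMATION ALGORITHM FOR INFLUENCE MAXIMIZATION

The algorithm applies hill climbing to an auxiliary function, which counts the consumers that the follower can win without relying on blocking. It uses the couplings but does not need $Z$. We count drawing the delays of an arc as one operation.

**THEOREM 1.** *Let a network of pace $\zeta$ be given with its couplings. For any $I_B$, any $1\le k\le|V\setminus I_B|$ and any $\varepsilon\in(0,1)$, an algorithm using $O(n(m+n)\varepsilon^{-2}\log^2n)$ operations returns a feasible $I_A$ such that, with probability at least $1-1/n$,*
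$$f(I_A)\ \ge\ \zeta\,(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
*In particular, the ratio is $1-1/e-\varepsilon$ whenever the follower's delay is stochastically no larger than the rival's on every arc. If (2) holds only with some $\eta\in(0,1)$, the ratio is multiplied by $(1-\eta)^n$.*

PROOF. Section 4.1 defines a random set $R\subseteq V\setminus I_B$ that can be drawn in $O((m+n)\log n)$ operations. The function $g(S)=n\Pr[S\cap R\ne\emptyset]$ satisfies $g(S)\ge|S|$. Lemmas 2 and 4 will show that
$$\zeta(1-\eta)^nf(S)\le g(S)\le f(S)\qquad\text{for all }S\subseteq V\setminus I_B.\tag{3}$$

Draw $N=\lceil36n\varepsilon^{-2}\ln n\rceil$ copies of $R$, and let $\hat g(S)$ be $n$ times the fraction of them that $S$ meets. Let $g^*\ge k$ be the maximum of $g$ over sets of size $k$. For each such set, the Chernoff bound gives
$$\Pr\bigl[\,|\hat g(S)-g(S)|>\varepsilon g^*/2\,\bigr]\le2\exp\bigl(-\varepsilon^2Ng^*/(12n)\bigr)\le2n^{-3k}.$$
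With probability at least $1-1/n$, none of these events occurs. Hill climbing on $\hat g$ then returns $I_A$ with $g(I_A)\ge(1-1/e-\varepsilon)g^*$. Now apply (3). The special case follows from Lemma 1(a). □

### 4.1 Safe walks

Draw all start times, rankings and coupled delays. The *solo run* is the process with $I_A=\emptyset$. Let $\tau(v)$ be the adoption time of $v$ in the solo run. The arc on which $v$ accepts its offer in that run is its *parent arc*. If $v$ never adopts, it has no parent arc, and we set $\tau(v)$ to an integer larger than every possible finite arrival time.

For nodes reached in the solo run, $\tau$ is the shortest-path time from $I_B$. Thus no node adopts $B$ before its solo time in any run, which gives the following fact.

**(F)** For every $I_A$, no offer of $B$ to a node $v\notin I_B$ is better than the offer $v$ accepts in the solo run. Nodes not reached in the solo run receive no offer of $B$.

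Each arc $a$ into a node $v\notin I_B$ gets a *deadline* $\delta_a$. It equals $\tau(v)-\frac1n$ if $v$ has a parent arc and ranks it strictly above $a$. Otherwise it equals $\tau(v)$. Since all times are multiples of $\frac1n$, an offer to a node with a parent arc meets its deadline exactly when it is at least as good as the solo offer.

Consider a walk in $V\setminus I_B$ that leaves its first node $s$ at time $o(s)$ and takes time $T^A_a$ on each arc $a$. Call it *safe* if it completes every arc by that arc's deadline. Walks with no arcs are safe. A safe walk reaches its last node $v$ by time $\tau(v)$.

Choose $u\in V$ uniformly, and let $R$ be the set of nodes with a safe walk to $u$. If $u\in I_B$ then $R=\emptyset$, and otherwise $u\in R$. One run of Dijkstra's algorithm computes $\tau$. A second run, backwards from $u$, computes the latest time at which each node can be left on the way to $u$ while meeting all deadlines. This determines $R$. The second run is the search of Section 4.2 with every step treated as ordinary.

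**LEMMA 2.** *If a safe walk from $I_A$ reaches $v$ at time $t$, then $v$ adopts $A$ by time $t$. Hence $g\le f$.*

PROOF. We use induction along the walk. The claim is clear if $v\in I_A$. Otherwise, by induction, the last arc carries an offer of $A$ that arrives by time $t$ and meets its deadline. An offer of $B$ must use a different arc, so by (F) it is strictly worse. □

### 4.2 The value of blocking

Fix $I_A$ and $u\notin I_B$. In this section we consider only arcs with both ends outside $I_B$, except where we follow parent arcs from $I_B$. For the analysis we use a backward search that treats the follower generously.

Initially $\ell(u)=\tau(u)$, and all other labels are $-\infty$. While some unprocessed arc has a head with a finite label, choose such an arc $a=(w,v)$ with $\ell(v)$ largest, breaking ties in a fixed order. Reveal $T^A_a$ and replace $\ell(w)$ by $\max(\ell(w),c)$, where $c$ is defined as follows.

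- In a *free step*, $a$ is the parent arc of $v$ and $\ell(v)=\tau(v)$. Then $c=\tau(w)$.
- Any other step is *ordinary*. Then $c=\min\{\tau(w),\ \min(\ell(v),\delta_a)-T^A_a\}$.

In both cases $c<\ell(v)$. Hence the labels of the chosen heads are nonincreasing, and $\ell(v)$ is final once an arc into $v$ has been processed. The final labels therefore satisfy $\ell\le\tau$ and, for every arc $a=(w,v)$,
$$\ell(w)\ge\min\{\tau(w),\ \min(\ell(v),\delta_a)-T^A_a\},\tag{4}$$
$$\ell(w)=\tau(w)\quad\text{if $a$ is the parent arc of $v$ and }\ell(v)=\tau(v).\tag{5}$$

**LEMMA 3.** *If $u$ adopts $A$, then the final labels satisfy $\ell(s)\ge o(s)$ for some $s\in I_A$.*

PROOF. Let $t(v)$ be the adoption time of $v$, and put $t^*(v)=\min(t(v),\tau(v))$. Call $v$ *good* if it adopts $A$ and $\ell(v)\ge t^*(v)$. The node $u$ is good. Choose a good $v$ with $t^*(v)$ smallest. If $v\in I_A$, then $t^*(v)=o(v)$ and we are done. Otherwise $v$ accepts an offer of $A$ on some arc $a=(w,v)$, and we derive a contradiction.

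Case 1 ($t(v)\le\delta_a$): Here $t(v)=t^*(v)\le\min(\ell(v),\delta_a)$. By (4), $\ell(w)\ge\min(\tau(w),t(w))$. So $w$ is good, and $t^*(w)<t^*(v)$.

Case 2 ($t(v)>\delta_a$): Here $v$ has a parent arc and accepts an offer worse than its solo offer. Thus $t^*(v)=\tau(v)=\ell(v)$. Follow the parent arcs from $I_B$ to $v$, and let $z$ be the first node on this path that does not adopt $B$ at its solo time. Then $z\notin I_B$, and $z$ receives its solo offer.

Either $z\in I_A$, or $z$ accepts a strictly better offer, which by (F) is an offer of $A$. In both cases $z$ adopts $A$ and $z\ne v$. Repeated use of (5) gives $\ell(z)=\tau(z)$. So $z$ is good, and $t^*(z)\le\tau(z)<\tau(v)=t^*(v)$. □

There may be many free steps, on many different paths. The next lemma pays for all of them with a single copy of $Z$.

**LEMMA 4.** *Under (2), with $\zeta=\Pr[Z=0]$,*
$$\Pr[\text{there is a safe walk from $I_A$ to $u$}]\ \ge\ \zeta(1-\eta)^n\Pr[u\text{ adopts }A].$$

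PROOF. Condition on the start times, the rankings and all delays of $B$. This fixes $\tau$, the parent arcs and the deadlines. The delays of $A$ remain independent.

At any stage of the search, let $U$ be the set of unprocessed arcs. Let $d_U(v)$ be the earliest arrival at $v$ of a safe walk from $I_A$ that uses only arcs of $U$, or $\infty$ if there is none. Define
$$\Phi=\Pr\Bigl[\,Z\le\max_{v}\bigl(\ell(v)-d_U(v)\bigr)\ \Big|\ \text{the delays revealed so far}\Bigr].$$
Initially, $\Phi$ is at most the probability of a safe walk from $I_A$ to $u$. At the end, $d_U(s)=o(s)$ for $s\in I_A$, so by Lemma 3 we have $\Phi\ge\zeta$ whenever $u$ adopts $A$.

Consider the step that processes $a=(w,v)$. Condition further on the delays of all arcs in $U\setminus\{a\}$, so that only $Z$ and $T^A_a$ are random. Write $d=d_{U\setminus\{a\}}$ and $M=\max_z(\ell(z)-d(z))$, using the labels before the step. After the step, the event in the definition of $\Phi$ is
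$$\mathcal E'=\{Z\le M\}\cup\{Z\le c-d(w)\}.$$
Before the step, that event contains
$$\mathcal E=\{Z\le M\}\cup\{Z+d(w)+T^A_a\le\min(\ell(v),\delta_a)\}.$$
Indeed, since $Z\ge0$, the second condition extends a safe walk from $w$ to $v$, arriving by time $\ell(v)-Z$.

In an ordinary step, $\mathcal E'\subseteq\mathcal E$. The same holds if $d(w)=\infty$.

In a free step with $d(w)<\infty$, put $x=\tau(w)-d(w)\ge0$ and $b=T^B_a$. Then $\min(\ell(v),\delta_a)=\tau(v)=\tau(w)+b$. The two events forming $\mathcal E'$ are nested, so
$$\Pr[\mathcal E']=\max\{\Pr[Z\le M],\ \Pr[Z\le x]\}.$$
On the other hand, (2) gives
$$\Pr[\mathcal E]\ge\max\{\Pr[Z\le M],\ \Pr[Z+T^A_a-b\le x]\}\ge(1-\eta)\Pr[\mathcal E'].$$

Whether a step is free is known before its delay is revealed. Hence, if $J$ counts the free steps so far, $(1-\eta)^J\Phi$ is a supermartingale. The search has at most $m$ steps, and $J\le n$ because a node has at most one parent arc. Comparing the initial and final values and removing the conditioning proves the lemma. □

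Summing Lemma 4 over $u$ gives the first inequality of (3).

## 5. THE LIMITS OF APPROXIMATION

Call an edge *plain* if both products cross it with certainty in the same fixed positive rational time, its length. Fix a type $(T^A,T^B)$ with distribution functions $F_A$ and $F_B$, and define
$$\Delta(t)=\mathbb E\min(T^B,t)-\mathbb E\min(T^A,t)=\int_0^t(F_A(s)-F_B(s))\,ds.$$
Let $\gamma=\max_t(F_B(t)-F_A(t))$. Then $\gamma>0$ exactly when $\Delta$ decreases somewhere.

**THEOREM 2.** *Consider (1) on undirected networks in which every edge is plain or has the fixed type. Exactly one row below applies, and its conclusions hold for every fixed $\varepsilon>0$. The hardness holds even when $|I_B|=1$.*

| | Behavior of $\Delta$ | Ratio in randomized polynomial time | Hard ratio |
|---|---|---|---|
| (i) | nondecreasing | $1-1/e-\varepsilon$ | $1-1/e+\varepsilon$ |
| (ii) | nonnegative, decreases somewhere, stays positive once positive | a positive constant depending on the type | $(1-1/e)(1-\gamma/e)+\varepsilon$ |
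| (iii) | nonnegative, returns to 0 after being positive | $\Omega(n^{-1/2})$ | every positive constant |
| (iv) | negative somewhere | $1/n$ (trivially) | $n^{\varepsilon-1}$ |

PROOF. The algorithms follow from Theorem 1, using Lemma 1(a) in row (i) and Lemma 5 in rows (ii) and (iii). The hardness is proved in Lemmas 7 and 8. □

The extension suggested in [4] is the case where product $i$ crosses an edge in a fixed time $t_i$ with probability $p_i>0$, and otherwise fails. If $p_A\ge p_B$ and $t_A\le t_B$, row (i) applies. If $t_A>t_B$ then $\Delta(t_A)<0$, and if $p_A<p_B$ then $\Delta(t)\to-\infty$. So any disadvantage in either parameter leads to row (iv).

**THEOREM 3.** *For every rational $\zeta\in(0,1]$, each constant ratio above $\frac{(e-1)\zeta}{1+(e-1)\zeta}$ is hard on undirected networks of pace $\zeta$, even when the couplings are given.*

This bound is less than $e$ times $\zeta(1-1/e)$, and the two agree at $\zeta=1$. We prove it in Section 5.2.

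### 5.1 Constructing the couplings

**LEMMA 5.** *In row (ii), the type has a coupling that satisfies Lemma 1(b) for some $\rho<1$. In row (iii), it has a coupling that satisfies Lemma 1(c) for some $K$.*

PROOF. Since $\Delta(t)\ge0$ for large $t$, we have $\Pr[T^A=\infty]\le\Pr[T^B=\infty]$. Make the delays equal on the common part of the two distributions. It remains to couple the normalized remainders. These have disjoint supports, the remaining $T^A$ is finite, and $\Delta$ is multiplied by a positive constant. Replace the value $\infty$ of $T^B$ by an integer above all finite values. This only makes $\Delta$ constant beyond that integer.

Strassen's theorem now gives a coupling with $\mathbb E[T^A\mid T^B]\le T^B$, which settles row (iii).

In row (ii), the smallest remaining value $t_0$ belongs to $T^A$, because $\Delta\ge0$. Hence $T^B\ge t_0+1$, and $\Delta\ge\kappa$ on $[t_0+\frac12,\infty)$ for some rational $\kappa\in(0,\frac12]$. It follows that $\mathbb E\min(T^B-\kappa,t)\ge\mathbb E\min(T^A,t)$ for all $t$. Indeed, the left side equals $t$ for $t\le t_0+\frac12$, and it is always at least $\mathbb E\min(T^B,t)-\kappa$. Strassen's theorem gives $\mathbb E[T^A\mid T^B]\le T^B-\kappa$.

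Restore the common part. Given any finite value $T^B=b$, the variable $b-T^A$ is either identically 0 or bounded with positive mean. Thus $\mathbb E[\rho^{\,b-T^A}\mid T^B=b]\le1$ for $\rho$ slightly below 1. In both rows the coupling solves a finite system of rational linear constraints, so it can be taken rational. □

### 5.2 Reductions from maximum coverage

A *tester* consists of *ports* $v_0,\dots,v_D$, nonnegative integers $c_0,\dots,c_D$, and internally disjoint two-terminal networks, called *connectors*, that join $v_{j-1}$ to $v_j$. Port $v_j$ receives an outside offer of $B$ during $[c_j+1,c_j+2)$. If the port is *fed*, it also receives an outside offer of $A$ during $[c_j,c_j+1)$.

The outcome at $v_D$ can be computed from left to right. To see this, cut the tester off after $v_j$. Until $v_j$ adopts, its connector can be entered only from $v_{j-1}$, which behaves as if the tester ended there. So $v_j$ takes the better of two offers: its best outside offer, and the product of $v_{j-1}$ delayed by that product's passage time through the connector. Below, statements about $v_j$ refer to the tester cut off after $v_j$.

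Given the delays and the fed ports, say that $v_j$ is *lost* if it adopts $B$ for all rankings and all arrival times within the stated intervals. Let $q(y)$ be the probability that $v_D$ is not lost when the ports are fed independently with probability $y$.

**LEMMA 6.** *Fix a tester, and suppose $q\le\bar q$ on $[0,\frac23]$, where $\bar q$ is continuous and nondecreasing. Then every constant ratio above $\bar q(1-1/e)$ is hard on undirected networks made of plain edges and the tester's edge types, with $|I_B|=1$.*

PROOF. Take an instance of Feige's problem with universe $X$, family $\mathcal S$ and $k\le|\mathcal S|$. Put $W=(|X|+|\mathcal S|)^2$ and $L=3+\max_jc_j$. Create a node for each set, and a node $r$ with $I_B=\{r\}$.

For each tuple $(x_0,\dots,x_D)\in X^{D+1}$, create $W$ copies of the tester. In each copy, join $v_j$ to $r$ by a plain edge of length $L+c_j+1$. Join $v_j$ to each set containing $x_j$ by a plain edge of length $L+c_j$. Attach $W$ leaves to $v_D$ by plain unit edges. Let $Q=W|X|^{D+1}$ be the number of testers.

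If $k$ sets cover $X$, choose their nodes. Every port adopts before the offer from $r$ arrives, so $f\ge QW$.

Conversely, take any feasible $I_A$, and let $y$ be the fraction of $X$ covered by its set nodes. At most $k$ testers, counted with their leaves, meet $I_A$. A set node outside $I_A$ adopts at time $L$ or later. Its offers arrive at time $2L$ or later, when all ports have adopted. So every other tester behaves as described above, with time shifted by $L$. Its port $v_j$ is fed exactly when $x_j$ is covered. Averaging over tuples gives
$$f(I_A)\le q(y)QW+kW+O(Q)+|\mathcal S|=(q(y)+o(1))QW.$$
In Feige's negative case $y\le1-1/e+\varepsilon$, where $\varepsilon$ is arbitrarily small. □

For an integer $t\ge2$, a *$t$-link* is an edge of the fixed type in parallel with a plain two-edge path of total length $t$. Product $i$ crosses it in time $\min(T^i,t)$.

**LEMMA 7.** *The ratios in the last column of rows (i), (ii) and (iii) are hard.*

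PROOF. Rescale time so that all finite values of the type are multiples of 4. In each case take $c_0=0$ and apply Lemma 6.

Row (i): Take $D=0$, so that $q(y)=y$.

Row (ii): Choose a multiple $t$ of 4 with $F_B(t)-F_A(t)=\gamma$. Take $D=1$ and $c_1=t+2$, and let the connector be one edge of the type. If both ports are fed, $v_1$ adopts $A$, and if neither is fed it adopts $B$. If only $v_0$ is fed, $v_1$ adopts $A$ exactly when $T^A\le t$. If only $v_1$ is fed, it adopts $A$ exactly when $T^B>t$. Therefore
$$q(y)=y^2+y(1-y)\bigl(F_A(t)+1-F_B(t)\bigr)=y-\gamma y(1-y).$$
This function is nondecreasing, and its value at $1-1/e$ is $(1-1/e)(1-\gamma/e)$.

Row (iii): Let $t$ be the first return of $\Delta$ to 0. It is a breakpoint of $\Delta$, and hence an integer. The two passage times of a $t$-link have the same mean $\mu$. Integration by parts shows that their variances satisfy
$$\sigma_A^2-\sigma_B^2=2\int_0^t\Delta(s)\,ds>0.$$

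Fix $\varepsilon>0$, and let $G$ be a standard normal variable. Since $\sigma_A>\sigma_B$, we can choose $z>0$ so that $\alpha=\frac12\Pr[\sigma_AG>z]$ satisfies $\Pr[\sigma_BG>z]<\varepsilon\alpha$. Let connector $j$ consist of $N_j$ $t$-links in series, with passage times $P^A_j$ and $P^B_j$. Put
$$c_j=c_{j-1}+2+\bigl\lceil\mu N_j+z\sqrt{N_j}\bigr\rceil.$$
By the central limit theorem, we can choose $N_1,N_2,\dots$ successively so that
$$\Pr[P^A_j\ge c_j+2]\ge\alpha,\qquad\Pr\bigl[P^B_j>\mu N_j+z\sqrt{N_j}\bigr]\le\varepsilon\alpha.$$

Suppose $P^B_j\le\mu N_j+z\sqrt{N_j}$. If $v_{j-1}$ adopts $B$, its offer reaches $v_j$ before $c_j$, so $v_j$ adopts $B$. If $v_{j-1}$ adopts $A$, then $v_j$ still adopts $B$ provided that it is not fed and $P^A_j\ge c_j+2$. This last event is independent of the earlier ports and connectors. For $y\le\frac23$, the probability $q_j$ that $v_j$ is not lost thus satisfies
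$$q_j\le(1-\alpha/3)\,q_{j-1}+\varepsilon\alpha.$$
For a large constant $D$ we get $q_D\le4\varepsilon$. □

The reduction for row (i) also applies to the unit-length models of [4]. Replace its edges, of lengths 3 and 4, by unit paths, and count the new nodes as part of their testers. This adds $o(QW)$ nodes. A port whose tester avoids $I_A$ can adopt $A$ only if an adjacent set node of the original construction lies within distance 1 of $I_A$. At most $k$ set nodes do, so the same bound follows.

PROOF OF THEOREM 3. For $\zeta=1$, use row (i). Otherwise let $\rho=1-\zeta$, fix $D$, and put $K=2D+2$. Each connector is a single edge with $T^B=2K$. The delay $T^A$ equals $K$ with probability $\frac1{1+\rho}$ and $3K$ otherwise. Lemma 1(b), with $K$ as the unit of time, gives pace $\zeta$. Let $c_j=j(2K+2)$. Once a port adopts $B$, so do all later ports.

Suppose $v_i$ accepts an outside offer of $A$, which is then passed along the connectors. It reaches $v_j$ at time $c_j-Kw-2(j-i)+\theta$, where $\theta\in[0,1)$ and $w$ is the number of short delays minus the number of long ones between these ports. While $w\ge0$, it arrives before $c_j$. When $w$ first equals $-1$, it arrives at $c_j+2$ or later, and the outside offer decides.

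Hence $v_D$ adopts $A$ exactly when $v_0$ is fed and so is every port at which the $\pm1$ walk started at $v_0$ reaches a new minimum. If $J_D$ counts these minima, then $q(y)=y\,\mathbb E[y^{J_D}]$, which is nondecreasing in $y$. The infinite walk reaches $-i$ with probability $\rho^i$. Therefore $q(y)\to y(1-\rho)/(1-\rho y)$ as $D\to\infty$. At $y=1-1/e$ this is the stated bound, and Lemma 6 applies. □

### 5.3 A reduction from set cover

**LEMMA 8.** *In row (iv), the ratio $n^{\varepsilon-1}$ is hard.*

PROOF. Choose an integer $t\ge2$ with $\Delta(t)<0$. The mean passage times of a $t$-link are then $\mu$ for $B$ and $\mu+3\kappa$ for $A$, for some $\kappa>0$. Fix integers $h>4/\varepsilon$ and $C>(4+2t)/\min(1,\kappa)$.

Take an instance $(X,\mathcal S,k)$ of the NP-hard set cover problem [7]. We may assume that $k<\min(|X|,|\mathcal S|)$, that no set is empty, and that every element lies in a set. Let $M=|X|+|\mathcal S|$.

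Replace each vertex of a complete $M$-ary tree of depth $h$ by a *bag* of $|X|$ nodes, and identify the root bag with $X$. Join each node of a bag at depth $i-1$ to each node of each child bag by its own *chain* of $N_i=C^iM$ $t$-links. Add a node for each set, joined to its elements by plain edges of length 2. Join the rival's only initial adopter to all elements by plain edges of length 3. The number $n$ of nodes is polynomial in $M$ and at least $M^h$.

If a cover of size $k$ exists, choose its nodes. All elements adopt $A$ before time 3, so $f=n-1$.

Now suppose there is no such cover, and fix $I_A$. By Hoeffding's inequality [19] and a union bound, the following holds with probability $1-o(1/n)$: every chain into depth $i$ has downward passage time at most $(\mu+\kappa)N_i$ for $B$ and at least $(\mu+2\kappa)N_i$ for $A$. Assume this event.

Put $\theta_0=4$ and $\theta_i=\theta_{i-1}+(\mu+\kappa)N_i$. Since $\mu+\kappa\le t$, the choice of $C$ gives
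$$\theta_{i-1}\le4+2tC^{i-1}M<\min(1,\kappa)N_i.\tag{6}$$

Call a bag node *spoiled* if it lies in $I_A$ or is an end of a chain whose interior meets $I_A$. Each member of $I_A$ spoils at most two nodes, and at most one in any bag.

Some element is unspoiled and lies in no chosen set. Otherwise the chosen sets, together with one set for each spoiled element, would form a cover of size at most $k$. No offer of $A$ reaches this element before time 4, so it adopts $B$ before $\theta_0$.

We claim that every unspoiled node $v$ at depth $i\ge1$ adopts $B$ before $\theta_i$. By induction and $k<|X|$, some node of the parent bag adopts $B$ before $\theta_{i-1}$. The chain from that node delivers $B$ to $v$ before $\theta_i$, unless $v$ has already adopted. An offer of $A$ accepted by $v$ would have to cross an entire chain. From above this takes at least $(\mu+2\kappa)N_i$, and from below at least $N_{i+1}$. Both times exceed $\theta_i$ by (6), which proves the claim.

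So $A$ is confined to the set nodes, the root bag, the spoiled nodes, and the chains incident to these bag nodes. There are $O(M)$ such bag nodes, each with $O(M^2)$ chains of $O(M)$ nodes. Hence $f(I_A)=O(M^4)=O(n^{4/h})=o(n^\varepsilon)$. □

## 6. CONCLUDING REMARKS

The follower's guarantee does not require the products to be alike. Stochastic dominance on each edge preserves the full ratio $1-1/e-\varepsilon$, and pace $\zeta$ preserves a $\zeta$ fraction of it even without submodularity. The comparison (3) holds for every set of initial adopters, so it does not depend on the form of the budget constraint.

Three questions remain open. For $0<\zeta<1$, Theorems 1 and 3 differ by the factor $e/(1+(e-1)\zeta)$. In row (iii) of Theorem 2, we do not know whether $n^{-1/2}$ is the right order. Finally, our reductions use plain edges, so we have not classified networks in which every edge has the same type.
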